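# Sharp Stability of the Gradient of the Distance to a Measure

Claude

*Autonomous unpublished manuscript*

**Abstract:** The distance to a probability measure depends on the measure in a Lipschitz way, but many of its uses involve its gradient. For general measures, the known gradient estimate rests on semiconcavity and has Hölder exponent $1/2$. We show that the optimal exponent, for the $L^1$ norm and the Wasserstein distance $W_2$, is $4/5$. This holds in every dimension $d\ge2$ and for every mass parameter, with no regularity assumption on the measures. More generally, the optimal exponent for $L^p$ and $W_r$ is $\min\{1/p,\,2r/(2r+1)\}$ whenever $r\le2$ or $p\ge5/4$. The proof uses the combinatorics of halving lines. We also show that the formula extends to all $p$ and $r$ if and only if the planar $k$-set conjecture holds on grids of polynomial size.

**Key-words:** distance to a measure, Wasserstein distance, mean shift, semiconcavity, $k$-sets

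## 1 Introduction

Much of the information carried by a distance function is read from its gradient, which gives normal directions, projections and the flows used in reconstruction. For data with outliers, Chazal, Cohen-Steiner and Mérigot [3] replaced the distance to a set by the distance $\mathrm d_{\mu,m}$ to a probability measure $\mu$, with mass parameter $m$. Its gradient also defines their mean-shift map $x\mapsto x-\frac12\nabla \mathrm d^2_{\mu,m}(x)$, which for a point cloud sends $x$ to the barycenter of its nearest neighbors. They proved that $\mathrm d_{\mu,m}$ is Lipschitz in $\mu$ for $W_2$, and remarked [3, §5] that the gradients converge in $L^1_{\rm loc}$ when the measures converge. This article asks how fast.

### 1.1 Gradient estimates using semiconcavity

There is a standard answer. If two convex functions with bounded gradients are uniformly $h$-close, their gradients are $O(h^{1/2})$-close in $L^1$ [2]. For distance functions to compact sets, this exponent is optimal. The same argument applies to all distance-like functions, and it underlies the stability of the generalized Voronoi covariance measure [5]. For distances to measures it gives the exponent $1/2$, whichever Wasserstein distance is used.

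To our knowledge, no better exponent was known for arbitrary measures. The statistical results of [4] on derivatives of $\mathrm d_{\mu,m}^2$ assume a regular density. The stability results for mean shift in [8] concern a fixed bandwidth, and assume a Lipschitz kernel or regular measures.

### 1.2 Contributions

We show that distances to measures are more stable than semiconcavity suggests. For probability measures $\mu,\nu$ on the unit ball $B$ with $h=W_2(\mu,\nu)\le 1/2$,
$$\|\nabla \mathrm d_{\mu,m}-\nabla \mathrm d_{\nu,m}\|_{L^1(B)}\le C\,h^{4/5}\log^{2/5}(1/h),$$
and $4/5$ cannot be increased. For $1\le r<2$ the bound is $C\,W_r^{2r/(2r+1)}$, which is optimal up to the constant. The same bounds hold for the mean-shift map, for which we also find the optimal exponents in $L^p$ (Theorems 4.3 and 5.2). Finally, the gradient is never Lipschitz-stable, even for $W_\infty$. Its stability for $W_\infty$ with every exponent below $1$ is equivalent to the $k$-set conjecture on polynomial grids (Theorem 6.3).

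The proof counts how often a data point enters or leaves the set of neighbors of a query point moving along a line. The count is limited by two facts. First, the query points having a given neighbor form a star-shaped set. Second, the exchanges of neighbors form a graph with few crossings.

The second fact is Dey's [6]. We combine it with the sampling proof of the crossing lemma [1], in a bipartite form (compare [10]). Pinchasi [11] bounded a related count, the number of points swept between successive halving lines. Restricting to lines, and viewing an $L^1$ norm as an area between monotone graphs, are ideas from [2].

## 2 Background: Distance to a measure and $k$-edges

We fix $d\ge2$ and $m\in(0,1)$. Let $B$ be the closed unit ball of $\mathbb R^d$ and $\mathcal P(B)$ the set of probability measures on $B$. The letter $C$ denotes constants that depend only on $d$, $m$ and the exponents in the statement at hand.

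### 2.1 Distance to a measure

For $1\le r\le\infty$, the distance $W_r(\mu,\nu)$ is the minimum of $\|Y_1-Y_0\|_{L^r}$ over random points $Y_0,Y_1$ with laws $\mu,\nu$. Following [3], let
$$\delta_{\mu,s}(x)=\inf\{R>0:\mu(\overline B(x,R))>s\},\qquad \mathrm d_{\mu,m}^2(x)=\frac1m\int_0^m\delta_{\mu,s}(x)^2\,ds.$$
We write $\mathrm d_\mu=\mathrm d_{\mu,m}$ and $F_\mu=m\,\mathrm d_\mu^2$. The function $\mathrm d_\mu$ is $1$-Lipschitz [3, Cor. 3.7]. If $Y$ has law $\mu$, then [3, Prop. 3.3] states that
$$F_\mu(x)=\min\big\{\mathbb E[\chi\,|x-Y|^2]\ :\ 0\le\chi\le1,\ \mathbb E\chi=m\big\},\tag{1}$$
where $\chi$ ranges over random variables.

Hence $F_\mu-m|x|^2$ is concave. Wherever $F_\mu$ is differentiable, $\nabla F_\mu(x)=2\,\mathbb E[\chi(x-Y)]$ for any minimizer $\chi$. For $\mu,\nu\in\mathcal P(B)$ we always set $g=F_\nu-F_\mu$. By (1),
$$|g|\le6\,W_1(\mu,\nu)\ \text{ on }2B,\qquad|\nabla g|\le4\ \text{ a.e.}\tag{2}$$
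We pass between squared and unsquared distances with the identity, valid almost everywhere,
$$\mathrm d_\mu\,(\nabla \mathrm d_\nu-\nabla \mathrm d_\mu)=\frac{\nabla g}{2m}-(\mathrm d_\nu-\mathrm d_\mu)\nabla \mathrm d_\nu.\tag{3}$$

### 2.2 Edges and levels

Let $Z$ be a set of $n$ points in the plane, no three collinear. A pair of points of $Z$ is a *$k$-edge* if one open side of its line contains exactly $k$ points of $Z$. Let $e_k(Z)$ be the number of $k$-edges.

Erdős, Lovász, Simmons and Straus [7] constructed sets for which $\max_ke_k(Z)$ is at least of order $n\log n$, and conjectured the upper bound $n^{1+o(1)}$. Dey [6] proved the bound $O(n^{4/3})$. The recent preprint [9], which we do not use, lowers this exponent for halving lines by an unspecified amount.

Call $Z$ *generic* if, in addition, the lines it spans are non-vertical and pairwise non-parallel. The *level* of a pair is then the number of points strictly below its line. We need the following form of Dey's main estimate.

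**Lemma 2.1 (Dey).** *Let $Z$ be a generic set of $n$ points. Among the segments whose level belongs to a given set of $j$ integers, at most $j^2n^2$ pairs cross.*

*Proof.* See Appendix. □

## 3 Counting changes of neighbors along a line

In this section $\mu\in\mathcal P(B)$ is absolutely continuous. None of the bounds depends on its density.

### 3.1 Definitions

The *rank* of $y$ seen from $x$ is
$$M_y(x)=\mu\{z:|z-x|<|y-x|\}.$$
It is continuous in $(x,y)$. The *neighbors* of $x$ form the set $N(x)=\{y:M_y(x)\le m\}$, a ball of mass $m$ centered at $x$. The minimizer in (1) is almost surely unique, and equals $\mathbf 1_{N(x)}(Y)$.

Fix a unit vector $e$ and a ball $U=\overline B(x_0,\rho)$ with $x_0\in B$ and $0<\rho\le1$. Consider the lines $L=\{x_t=u+te\}$, with $u\perp e$, that meet the interior of $U$. An overline will denote the average over these lines, for the Lebesgue measure in $u$. Put $I_L=\{t:x_t\in U\}$ and
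$$\ell_y(t)=|x_t-y|^2-t^2=a_yt+b_y,\qquad a_y=-2\langle e,y\rangle,\quad b_y=|u-y|^2.$$
The function $f(t)=F_\mu(x_t)-mt^2$ is concave and $C^1$, with
$$f'(t)=\int_{N(x_t)}a_z\,d\mu(z).\tag{4}$$

We attach to $y$ the planar point $p_y=(a_y,b_y)$. The preimage of a line under $y\mapsto p_y$ lies in a sphere or a hyperplane, so it is $\mu$-negligible.

When $a_y\ne a_z$, let $t_{yz}$ be the solution of $\ell_y(t)=\ell_z(t)$. For $c>0$, define the symmetric relation
$$G_{L,c}=\big\{(y,z):\ a_y\neq a_z,\ \ t_{yz}\in I_L,\ \ |M_y(x_{t_{yz}})-m|\le c\big\}.$$
Thus $y$ and $z$ are adjacent in $G_{L,c}$ if they swap places at a rank close to $m$. The *degree* of $y$ and the *total length* of its edges are
$$D_{L,c}(y)=\int\mathbf 1_{G_{L,c}}(y,z)\,d\mu(z),\qquad K_{L,c}(y)=\int\mathbf 1_{G_{L,c}}(y,z)\,|y-z|\,d\mu(z).$$

**Definition 3.1.** An *$\varepsilon$-subdivision* is a finite monotone sequence $(t_i)$ in $I_L$ such that $|f'(t_i)-f'(t_{i+1})|\ge\varepsilon$ whenever $t_i$ and $t_{i+1}$ are both interior to $I_L$. The number of *switches* of $y$ is
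$$J_L(y)=\#\{i:\ y\in N(x_{t_i})\,\triangle\,N(x_{t_{i+1}})\}.$$

**Lemma 3.2.** *For every $\varepsilon$-subdivision, every $y$ and every $c>0$,*
$$J_L(y)\le4+\frac{4K_{L,c}(y)}{\varepsilon}+\frac{2D_{L,c}(y)}{c}.$$

*Proof.* Assume $J_L(y)>4$. At most two steps of positive length involve an endpoint of $I_L$. By continuity, each other step where $y$ switches contains a time at which the rank of $y$ equals $m$. Keeping every second such step, we get times $\tau_0<\dots<\tau_q$ with
$$J_L(y)\le2q+4,\qquad M_y(x_{\tau_j})=m,\qquad f'(\tau_{j-1})-f'(\tau_j)\ge\varepsilon.$$

The sets $Z_j=\{z:\tau_{j-1}<t_{yz}<\tau_j\}$ are disjoint. For $t\ge\tau_{j-1}$, let $\omega_j(t)=\mu\{z:\tau_{j-1}<t_{yz}<t\}$. This function is continuous. Since $\ell_z-\ell_y$ changes sign only at $t_{yz}$, we have $|M_y(x_t)-m|\le\omega_j(t)$.

If $\mu(Z_j)\ge c$, choose $t\le\tau_j$ with $\omega_j(t)=c$. This exhibits a subset of $Z_j$ of mass $c$ whose points are adjacent to $y$. So there are at most $D_{L,c}(y)/c$ such indices $j$.

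If $\mu(Z_j)<c$, all points of $Z_j$ are adjacent to $y$. The sets $N(x_{\tau_{j-1}})$ and $N(x_{\tau_j})$ have equal mass, and their symmetric difference is $Z_j$ up to a negligible set. By (4),
$$\varepsilon\le\int(a_z-a_y)\big(\mathbf 1_{N(x_{\tau_{j-1}})}-\mathbf 1_{N(x_{\tau_j})}\big)(z)\,d\mu(z)\le2\int_{Z_j}|z-y|\,d\mu(z).$$
So there are at most $2K_{L,c}(y)/\varepsilon$ such indices. □

### 3.2 A bound on lengths

The next bound uses the average over parallel lines. It comes from the monotonicity of the rank of $y$ along rays issued from $y$.

**Proposition 3.3.** *For every $y\in B$ and $c>0$, one has $\overline K_c(y)\le Cc$.*

*Proof.* For $z\ne y$, let
$$\Sigma_z=\{x\in U:\ |x-y|=|x-z|,\ |M_y(x)-m|\le c\}.$$
If $(y,z)\in G_{L,c}$, then $L$ meets $\Sigma_z$. Orthogonal projection does not increase area, so
$$\overline K_c(y)\le C\rho^{1-d}\int|y-z|\,\mathcal H^{d-1}(\Sigma_z)\,d\mu(z).\tag{5}$$

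For a unit vector $\theta$ with $\langle\theta,z-y\rangle>0$, the ray $y+\mathbb R_+\theta$ meets the bisector of $y$ and $z$ at distance
$$R(\theta,z)=\frac{|z-y|^2}{2\langle\theta,z-y\rangle}$$
from $y$. For the other directions put $R(\theta,z)=\infty$. The cone with apex $y$ and base $\Sigma_z$ has height $|y-z|/2$. Computing its volume in polar coordinates gives
$$|y-z|\,\mathcal H^{d-1}(\Sigma_z)=2\int_{\{\theta\,:\ y+R(\theta,z)\theta\in\Sigma_z\}}R(\theta,z)^d\,d\theta.\tag{6}$$

Now fix $\theta$. For $0<R<\infty$,
$$M_y(y+R\theta)=\mu\{z:R(\theta,z)<R\}.$$
So the rank along the ray is the distribution function of $R(\theta,\cdot)$, and it is continuous. The points $z$ with $R(\theta,z)<\infty$ for which this function, evaluated at $R(\theta,z)$, lies in $[m-c,m+c]$ therefore have mass at most $2c$.

Let $R_0=|y-x_0|+\rho\le3$. In (6) we have $R(\theta,z)\le R_0$, and the directions of the rays meeting $U$ have measure at most $C(\rho/R_0)^{d-1}$. By Fubini's theorem, the integral in (5) is at most $Cc\,R_0^d(\rho/R_0)^{d-1}\le Cc\rho^{d-1}$. □

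### 3.3 A bound on degrees

**Proposition 3.4.** *For every line $L$, every $c>0$ and every Borel set $S$,*
$$\int_SD_{L,c}\,d\mu\le C\,\mu(S)^{1/3}c^{2/3}.$$

*Proof.* Let $X$ be the $\mu^{\otimes4}$-measure of the quadruples $(y,z,y',z')$ such that $(y,z)$ and $(y',z')$ belong to $G_{L,c}$ and the segments $[p_y,p_z]$, $[p_{y'},p_{z'}]$ cross.

We first bound $X$ from above. Draw $n$ independent points from $\mu$. Their images in the plane are almost surely generic. Given two of the points, $y$ and $z$, the level of $\{p_y,p_z\}$ is binomial with parameters $n-2$ and $M_y(x_{t_{yz}})$. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ all adjacent pairs have level within $2cn$ of $mn$. Lemma 2.1 yields
$$n(n-1)(n-2)(n-3)\,X\le8(4cn+1)^2n^2+o(n^4).$$
Letting $n\to\infty$ gives $X\le128c^2$.

Let $w=\mu(S)$ and $\Delta=w^{-1}\int_SD_{L,c}\,d\mu\le1$. We may assume that both are positive. Take $n=\lceil12/\Delta\rceil\le13/\Delta$. Draw $n$ points from $w^{-1}\mu|_S$ and $n$ points from $\mu$, all independently. Join $p_y$ to $p_z$ when $y$ is in the first sample, $z$ is in the second, and $(y,z)\in G_{L,c}$.

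In expectation, this graph has $n^2\Delta$ edges and at most $n^4X/w^2$ crossings. Deleting one edge per crossing leaves a planar graph on $2n$ vertices, so
$$n^2\Delta\le6n+n^4X/w^2.$$
Since $6n\le n^2\Delta/2$, we get $\Delta\le2n^2X/w^2$. Hence $w^2\Delta^3\le Cc^2$, which is the claim. □

### 3.4 The average number of switches

Define
$$H_\varepsilon(y)=\inf_{c>0}\Big(1+\frac c\varepsilon+\frac{\overline D_c(y)}c\Big).$$
Since $\overline D_c$ is non-decreasing in $c$, the infimum can be taken over rational $c$, so $H_\varepsilon$ is measurable. By Lemma 3.2 and Proposition 3.3, any measurable choice of $\varepsilon$-subdivisions on the lines $L$ satisfies
$$\overline J(y)\le C\,H_\varepsilon(y)\qquad(y\in B).\tag{7}$$

For $0<\varepsilon\le1/2$, put
$$\Lambda_r(\varepsilon)=\varepsilon^{-1/(2r)}\quad(1\le r<2),\qquad\Lambda_2(\varepsilon)=\varepsilon^{-1/4}\log^{1/2}(1/\varepsilon).$$
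We write $r'$ for the exponent conjugate to $r$.

**Corollary 3.5.** *Let $0<\varepsilon\le1/2$. Then $H_\varepsilon\le3\varepsilon^{-1/2}$, and $\|H_\varepsilon\|_{L^{r'}(\mu)}\le C\Lambda_r(\varepsilon)$ for $1\le r\le2$.*

*Proof.* The choice $c=\varepsilon^{1/2}$ gives the uniform bound, and hence the case $r=1$. If $\mu(S)=w>0$, Proposition 3.4 with $c=\varepsilon^{3/4}w^{-1/2}$ gives
$$\int_SH_\varepsilon\,d\mu\le w+\frac{wc}\varepsilon+C\Big(\frac wc\Big)^{1/3}\le Cw^{1/2}\varepsilon^{-1/4}.$$
Taking $S=\{H_\varepsilon>\lambda\}$, we find $\mu\{H_\varepsilon>\lambda\}\le C\varepsilon^{-1/2}\lambda^{-2}$. Therefore, for $2\le r'<\infty$,
$$\int H_\varepsilon^{r'}d\mu\le1+C\varepsilon^{-1/2}\int_1^{3\varepsilon^{-1/2}}\lambda^{r'-3}\,d\lambda.$$
This is at most $C\varepsilon^{-(r'-1)/2}$ if $r'>2$, and at most $C\varepsilon^{-1/2}\log(1/\varepsilon)$ if $r'=2$. □

## 4 Stability of the gradient

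In this section we move one measure onto the other along straight lines. The subdivisions have to follow the motion, and a Legendre transform makes them do so.

### 4.1 Moving the measure

**Proposition 4.1.** *Let $Y_0,Y_1$ be random points of $B$, and put $V=Y_1-Y_0$ and $Y_s=Y_0+sV$. Suppose that the law $\mu_s$ of $Y_s$ is absolutely continuous for every $s\in[0,1]$. Let $H_{\varepsilon,s}$ be the function of §3.4 for $\mu_s$, $U$ and $e$. Then*
$$\int_U\big(|\partial_eF_{\mu_1}-\partial_eF_{\mu_0}|-2\varepsilon\big)_+\le C\rho^{d-1}\int_0^1\mathbb E\big[|V|\,H_{\varepsilon,s}(Y_s)\big]\,ds.$$

*Proof.* Fix $L$. Write $I_L=[t_-,t_+]$ and $f_s(t)=F_{\mu_s}(x_t)-mt^2$.

By (1), $f_s(t)$ is the minimum of $\mathbb E[\chi\,\ell_{Y_s}(t)]$ over a weakly compact subset of $L^2$. This expression is a polynomial in $(s,t)$ whose coefficients are weakly continuous in $\chi$, and the minimizer $\chi_{s,t}$ is unique. By Danskin's envelope theorem, $f$ is $C^1$ in $(s,t)$ and
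$$\partial_sf_s(t)=2\,\mathbb E\big[\chi_{s,t}\langle V,Y_s-x_t\rangle\big].\tag{8}$$

Let $\lambda_i=i\varepsilon$ and $T_i(a)=(a-\lambda_i)_+-(a-\lambda_{i+1})_+$, and set
$$\psi_i(s)=\int_{I_L}T_i(f_s'(t))\,dt.$$
As $|f_s'|\le2$, only finitely many $\psi_i$ depend on $s$.

*Step 1.* We claim that
$$\int_{I_L}\big(|f_1'-f_0'|-2\varepsilon\big)_+\le\sum_i|\psi_i(1)-\psi_i(0)|.\tag{9}$$
Let $E_i$ be the set of $t$ for which $[\lambda_i,\lambda_{i+1}]$ lies between $f_0'(t)$ and $f_1'(t)$. Suppose that $t\in E_i$, say with $f_0'(t)\le\lambda_i$ and $f_1'(t)\ge\lambda_{i+1}$. By concavity, $T_i(f_1')=\varepsilon$ to the left of $t$ and $T_i(f_0')=0$ to its right. So $T_i(f_1')-T_i(f_0')$ has constant sign on $I_L$, and
$$|\psi_i(1)-\psi_i(0)|\ge\varepsilon|E_i|.$$
Each $t$ belongs to at least $|f_1'(t)-f_0'(t)|/\varepsilon-2$ of the sets $E_i$. Summing over $i$ proves (9).

*Step 2.* Consider
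$$\varphi_s(\lambda)=\max_{t\in I_L}\big(f_s(t)-\lambda t\big)=f_s(t_-)-\lambda t_-+\int_{I_L}(f_s'-\lambda)_+.$$
Then $\psi_i(s)=\varphi_s(\lambda_i)-\varphi_s(\lambda_{i+1})-\varepsilon t_-$.

Let $t_i=t_i(s,L)$ be the smallest maximizer for $\lambda=\lambda_i$. It is measurable in $(s,L)$ and monotone in $i$, and $f_s'(t_i)=\lambda_i$ when $t_i$ is interior. Thus the $t_i$ form an $\varepsilon$-subdivision for $\mu_s$. Let $J_{L,s}$ be its number of switches.

The map $s\mapsto\varphi_s(\lambda_i)$ is Lipschitz. Wherever it is differentiable in $(0,1)$, its derivative is $(\partial_sf_s)(t_i)$, because freezing the maximizer gives a function that touches it from below. By (8) and $|Y_s-x_t|\le3$, for almost every $s$,
$$|\psi_i'(s)|\le6\,\mathbb E\big[|V|\,|\chi_{s,t_i}-\chi_{s,t_{i+1}}|\big]+2\,|t_i-t_{i+1}|\;\mathbb E|V|.$$
Hence
$$\sum_i|\psi_i'(s)|\le\mathbb E\big[|V|\,(6J_{L,s}(Y_s)+4)\big].$$
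Integrate in $s$ and apply (9). Then integrate over $L$ and apply (7). □

To remove absolute continuity, let $\Xi$ be uniform in $B$ and independent of $(Y_0,Y_1)$. For $0<\sigma<1$, put
$$Y_s^\sigma=(1-\sigma)Y_s+\sigma\Xi.\tag{10}$$
These points lie in $B$, move with velocity $(1-\sigma)V$, and have densities bounded by $C\sigma^{-d}$. Moreover, $|Y_s^\sigma-Y_s|\le2\sigma$.

**Corollary 4.2.** *Let $\mu,\nu\in\mathcal P(B)$, $1\le r\le2$ and $0<\varepsilon\le1/2$. For every ball $U$ of radius $\rho\le1$ centered in $B$,*
$$\int_U\big(|\nabla g|-2d\varepsilon\big)_+\le C\rho^{d-1}\Lambda_r(\varepsilon)\,W_r(\mu,\nu).\tag{11}$$

*Proof.* Take an optimal coupling and regularize it by (10). Apply Proposition 4.1 in each coordinate direction, followed by Hölder's inequality and Corollary 3.5. Summing over the directions gives the bound (11) for the regularized measures.

As $\sigma\to0$, their functions $F$ converge uniformly on $2B$ by (2). By semiconcavity, the gradients converge almost everywhere, and Fatou's lemma concludes. □

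### 4.2 The stability theorem

**Theorem 4.3 (Gradient stability).** *Let $1\le r\le2$, and let $\mu,\nu\in\mathcal P(B)$ satisfy $0<h=W_r(\mu,\nu)\le1/2$.*

*(i) Both $\|\nabla \mathrm d_\mu^2-\nabla \mathrm d_\nu^2\|_{L^1(B)}$ and $\|\nabla \mathrm d_\mu-\nabla \mathrm d_\nu\|_{L^1(B)}$ are at most*
$$C\,h^{2r/(2r+1)}\quad\text{if }r<2,\qquad C\,h^{4/5}\log^{2/5}(1/h)\quad\text{if }r=2.$$

*(ii) If $1+\frac1{2r}<p<\infty$, then $\|\nabla \mathrm d_\mu^2-\nabla \mathrm d_\nu^2\|_{L^p(B)}\le C\,h^{1/p}$.*

*Proof.* (ii) By (11) with $U=B$, the set $\{|\nabla g|>4d\varepsilon\}\cap B$ has volume at most $Ch\Lambda_r(\varepsilon)/\varepsilon$. Since $|\nabla g|\le4$,
$$\int_B|\nabla g|^p\le Ch\int_0^{1/2}\varepsilon^{p-2}\Lambda_r(\varepsilon)\,d\varepsilon\le Ch.$$

(i) The gradients are bounded, so we may assume that $h$ is small. Let $\varepsilon=h^{2r/(2r+1)}$ if $r<2$, and $\varepsilon=h^{4/5}\log^{2/5}(1/h)$ if $r=2$. In both cases $h\Lambda_r(\varepsilon)\le C\varepsilon$. So (11) gives $\int_B|\nabla g|\le C\varepsilon$, which is the first bound.

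For the second bound we must divide by $\mathrm d_\mu$ in (3). We first claim that every ball $U$ as in Corollary 4.2 satisfies
$$\int_U|\nabla g|\le C\rho^{d-7/8}\varepsilon.\tag{12}$$
If $\varepsilon\rho^{-1/2}\le1/2$, this follows from (11) with parameter $\varepsilon\rho^{-1/2}$, because $\Lambda_r(\varepsilon\rho^{-1/2})\le\rho^{1/8}\Lambda_r(\varepsilon)$. Otherwise it follows from $|\nabla g|\le4$.

For $\rho=1,\frac12,\frac14,\dots$, let $A_\rho=\{x\in B:\rho<\mathrm d_\mu(x)\le2\rho\}$. These sets cover $B$ except for the finitely many zeros of $\mathrm d_\mu$. If $x\in A_\rho$, Markov's inequality applied to (1) gives $\mu(\overline B(x,4\rho))\ge3m/4$. For a $\rho$-separated subset of $A_\rho$ these balls have bounded overlap, so the subset has at most $C$ elements. Thus $A_\rho$ is covered by $C$ balls of radius $\rho$ centered in $B$. Using (12) and $d\ge2$,
$$\int_B\frac{|\nabla g|}{\mathrm d_\mu}\le C\varepsilon\sum_\rho\rho^{d-15/8}\le C\varepsilon,\qquad\int_B\mathrm d_\mu^{-9/5}\le C\sum_\rho\rho^{d-9/5}\le C.$$

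Finally, (2) gives
$$|\mathrm d_\mu-\mathrm d_\nu|\le C\min(h/\mathrm d_\mu,\,h^{1/2})\le Ch^{9/10}\,\mathrm d_\mu^{-4/5}.$$
By (3), $\int_B|\nabla \mathrm d_\mu-\nabla \mathrm d_\nu|\le C\varepsilon+Ch^{9/10}\le C\varepsilon$. □

The theorem also covers arbitrarily distant outliers. Suppose that $\mu$ and $\nu$ are probability measures on $\mathbb R^d$, each giving mass greater than $m$ to $\frac13B$. Projecting them onto $B$ does not increase $W_r$, and does not change their distance functions on $\frac13B$. So the same bounds hold on $\frac13B$. Other balls are handled by scaling.

## 5 Optimality of the exponents

All our examples use one device, which makes them work for every $m$. Let $P=\frac12e_1$ and $\Omega=\overline B(P,\frac1{10})$. Take a *cluster* $y_1,\dots,y_N\in\overline B(0,\frac1{10})$ and an integer $1\le k<N$. Put $w=\min(m,1-m)/(2N)$ and
$$\mu=(m-kw)\,\delta_P+w\sum_{i=1}^N\delta_{y_i}+\big(1-m-(N-k)w\big)\,\delta_{-P}.$$
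Seen from $\Omega$, the point $P$ is nearer than the cluster, which is nearer than $-P$. So for $x\in\Omega$,
$$F_\mu(x)=(m-kw)|x-P|^2+w\sum_{y\in\mathrm{NN}^k(x)}|x-y|^2,\tag{13}$$
where $\mathrm{NN}^k(x)$ consists of the $k$ cluster points nearest to $x$.

The measure $\nu$ will be obtained by moving cluster points. For $x\in\Omega$ we write $(x_1,x_2)=R(\cos\theta,\sin\theta)$, and note that $0.4\le x_1\le R\le0.6$.

**Proposition 5.1.** *(i) For all large odd $n$, there are $\mu,\nu\in\mathcal P(B)$ with $W_r(\mu,\nu)\le n^{-2-1/r}$ for every $r$, such that both norms in Theorem 4.3(i) are at least $n^{-2}/C$.*

*(ii) For all small $h$, there are $\mu,\nu\in\mathcal P(B)$ with $W_\infty(\mu,\nu)\le h$ and $\|\nabla g\|_{L^p(B)}\ge h^{1/p}/C$.*

*Proof.* (i) Let $N=n+1$, $k=N/2$ and $\kappa=1/(10n)$. The cluster consists of the origin and the vertices
$$v_j=\kappa\big(\cos(2\pi j/n)\,e_1+\sin(2\pi j/n)\,e_2\big)$$
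of a regular $n$-gon. To obtain $\nu$, move the origin to $n^{-2}e_1$. Then $W_r(\mu,\nu)\le w^{1/r}n^{-2}\le n^{-2-1/r}$. We have
$$|x-v_j|^2-|x|^2=\kappa^2-2\kappa R\cos(\theta-2\pi j/n).$$

Since $n$ is odd, the zeros of these $n$ cosines form the set $\frac\pi2+\frac\pi n\mathbb Z$, and exactly one cosine vanishes at each zero. Between consecutive zeros, the number of positive cosines is alternately $k$ and $k-1$. Let $\Omega_n\subset\Omega$ be the set where $\theta$ lies in the middle half of an interval on which this number is $k$. Then $|\Omega_n|\to|\Omega|/4$.

Let $x\in\Omega_n$. Every cosine has modulus at least $\sin\frac{\pi}{4n}\ge\frac1{2n}$, and $\kappa R/n>\kappa^2$. So exactly $k$ vertices are nearer to $x$ than the origin is, and they form $\mathrm{NN}^k(x)$ for $\mu$.

These vertices span an arc of angle $\pi-\pi/n$. The farthest one, $v$, therefore has cosine at most $\pi/n$, and
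$$|x-v|^2-|x|^2\ge-\frac{1.2\,\pi\kappa}{n}>-\frac{0.4}{n^2}.$$
On the other hand,
$$|x-n^{-2}e_1|^2-|x|^2\le n^{-4}-\frac{0.8}{n^2}<-\frac{0.5}{n^2}.$$
So for $\nu$ the moved point replaces $v$. Almost everywhere on $\Omega_n$,
$$|\nabla g|=2w\,|v-n^{-2}e_1|\ge w\kappa\ge n^{-2}/C.$$

This gives the first lower bound. On $\Omega$ we have $1/C\le \mathrm d_\mu\le2$ by (13), and hence $|\mathrm d_\mu-\mathrm d_\nu|\le Cn^{-3}$ by (2). The second lower bound follows from (3).

(ii) Take the cluster $\{\pm e_2/20\}$ with $k=1$, and translate it by $he_2$. Then $|\nabla g|\ge1/C$ on $\Omega\cap\{0<x_2<h\}$. □

For $1\le p<\infty$ and $1\le r\le\infty$, let $\alpha(p,r)$ be the supremum of the exponents $\alpha$ for which an inequality
$$\|\nabla \mathrm d_\mu^2-\nabla \mathrm d_\nu^2\|_{L^p(B)}\le C\,W_r(\mu,\nu)^\alpha$$
holds on all of $\mathcal P(B)$. We read $2r/(2r+1)$ as $1$ when $r=\infty$.

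**Theorem 5.2 (Optimal exponents).** *If $r\le2$ or $p\ge5/4$, then*
$$\alpha(p,r)=\min\Big\{\frac1p,\ \frac{2r}{2r+1}\Big\}.\tag{14}$$
*The inequality $\le$ holds for all $p$ and $r$.*

*Proof.* The inequality $\le$ follows from Proposition 5.1. For $r\le2$, apply Theorem 4.3(ii) in $L^q$ and let $q$ decrease to $\max\{p,1+\frac1{2r}\}$. For $r>2$ and $p\ge5/4$, use $W_2\le W_r$. □

## 6 Relation with the $k$-set problem

The remaining range is $r>2$, $p<5/4$. We show that it is governed by the conjecture of [7], restricted to grids of polynomial size.

**(KS)** *For all $A,\gamma>0$ there is a constant $C$ such that $e_k(Z)\le Cn^{1+\gamma}$ for every $k$ and every set $Z\subset\mathbb Z^2\cap[1,n^A]^2$ of $n$ points, no three collinear.*

**Proposition 6.1.** *Let $Z\subset\{1,\dots,Q\}^2$ have $n$ points, no three collinear, and let $0\le k\le n-2$. There are $\mu,\nu\in\mathcal P(B)$ with*
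$$W_\infty(\mu,\nu)\le h=c_0^2Q^{-6},\qquad\|\nabla g\|_{L^1(B)}\ge\frac{h\,e_k(Z)}{Cn},$$
*where $c_0>0$ is an absolute constant.*

*Proof.* Give each $k$-edge a unit normal pointing to a side with $k$ points. Distinct $k$-edges have distinct normals. Let $S(\theta)$ be the set of the $k+1$ points of $Z$ that lie farthest in the direction $\xi_\theta=(\cos\theta,\sin\theta)$. When $\xi_\theta$ passes the normal of a $k$-edge, $S(\theta)$ exchanges one endpoint of that edge for the other.

After a rotation, at least $e_k(Z)/126$ of these normals have an angle $\theta_j\in[-\frac1{40},\frac1{40}]$. Choose $Z'\subset Z$ so that at least half of the corresponding edges have exactly one endpoint in $Z'$. A uniformly random subset achieves this on average.

The differences of points of $Z$ were integer vectors of length at most $\sqrt2Q$. So two distinct directions that are normal to pairs of points make an angle of at least $1/(2Q^2)$. Let $\tau=1/(100Q^2)$. The intervals $[\theta_j-\tau,\theta_j+\tau]$ are then disjoint, and at their endpoints
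$$|\langle\xi_\theta,z-z'\rangle|\ge\tau/2\qquad\text{for all distinct }z,z'\in Z.\tag{15}$$

Use (13) with the cluster $\kappa Z$, where $\kappa=c_0Q^{-4}$, and with $k+1$ in place of $k$. To obtain $\nu$, translate $\kappa Z'$ by $he_1$. For either measure, the squared distance from $x\in\Omega$ to the cluster point labeled $z$ is
$$|x|^2-2\kappa R\langle\xi_\theta,z\rangle+O(c_0^2Q^{-6}).$$
Take $c_0$ small. At the angles $\theta=\theta_j\pm\tau$, (15) shows that the $k+1$ nearest cluster points have labels $S(\theta)$ for both measures. At these angles,
$$g(x)=w\sum_{z\in Z'\cap S(\theta)}\big(h^2-2h(x_1-\kappa z_1)\big).$$

Consider a line parallel to $e_2$ passing within $1/20$ of $P$. It reaches all the angles $\theta_j\pm\tau$ inside $\Omega$, and $x_1$ is constant along it. If the $j$th edge has exactly one endpoint in $Z'$, the values of $g$ at the angles $\theta_j\pm\tau$ differ by at least $wh/2$. So the integral of $|\partial_2g|$ along the line, inside $\Omega$, is at least $wh\,e_k(Z)/504$. Integrating over these lines concludes the proof. □

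**Lemma 6.2.** *Assume (KS). Let $A,\gamma>0$ and $0<\varepsilon\le1/2$, and let $\mu\in\mathcal P(B)$ have density at most $C\varepsilon^{-A}$. Then, for $U=B$ and every line $L$,*
$$\int D_{L,\varepsilon}\,d\mu\le C\varepsilon^{1-\gamma}.$$

*Proof.* See Appendix. □

**Theorem 6.3.** *For any fixed $d\ge2$ and $m\in(0,1)$, the following are equivalent:*

*(a) formula (14) holds for all $1\le p<\infty$ and $1\le r\le\infty$;*

*(b) $\alpha(1,\infty)=1$;*

*(c) statement (KS) holds.*

*Unconditionally, no inequality $\|\nabla \mathrm d_\mu^2-\nabla \mathrm d_\nu^2\|_{L^1(B)}\le CW_\infty(\mu,\nu)$ holds on $\mathcal P(B)$.*

*Proof.* Clearly (a) implies (b).

By Proposition 6.1, an $L^1$ bound by $CW_\infty^\alpha$ implies $e_k(Z)\le CnQ^{6(1-\alpha)}$. Taking $\alpha$ close to $1$ shows that (b) implies (c).

The value $\alpha=1$ would give $e_k(Z)\le Cn$ for all integer configurations. By perturbation and scaling, this would hold for all configurations with no three points collinear, contradicting the $n\log n$ examples of [7]. This proves the last assertion.

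Now assume (c). Let $h=W_r(\mu,\nu)$ be small, and fix $\gamma>0$. Regularize an optimal coupling by (10) with $\sigma=h^2$, and let $g^\sigma$ be the resulting difference of the functions $F$. By (2) and Theorem 4.3(i) for $W_1$,
$$\int_B|\nabla g-\nabla g^\sigma|^p\le C\sigma^{2/3}\le Ch.$$

Let $0<\varepsilon\le1/2$. If $\varepsilon\le h^\gamma$, the interpolating measures $\mu_s$ have density at most $C\varepsilon^{-2d/\gamma}$. Lemma 6.2 and the choice $c=\varepsilon$ give $\|H_{\varepsilon,s}\|_{L^1(\mu_s)}\le C\varepsilon^{-\gamma}$. Since $H_{\varepsilon,s}\le3\varepsilon^{-1/2}$, interpolation yields
$$\|H_{\varepsilon,s}\|_{L^{r'}(\mu_s)}\le C\varepsilon^{-1/(2r)-\gamma}.$$
If $\varepsilon>h^\gamma$, we simply have $H_{\varepsilon,s}\le3h^{-\gamma}$. In both cases, Proposition 4.1 gives
$$\int_B\big(|\nabla g^\sigma|-2d\varepsilon\big)_+\le Ch^{1-\gamma}\varepsilon^{-1/(2r)-\gamma}.$$

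As in the proof of Theorem 4.3(ii), it follows that $\int_B|\nabla g|^p\le Ch^{1-\gamma}$ whenever $p>1+\frac1{2r}+\gamma$. Since $\gamma$ is arbitrary, (a) follows as in Theorem 5.2. □

## 7 Discussion

A positive mass parameter improves the stability exponent of the gradient, with no smoothness assumption on the data. The constant in (11) does not depend on $m$. The bounds for the mean-shift map therefore grow at most like $1/m$ as $m\to0$. Some growth is to be expected, since the limit is the distance to the support, for which the exponent in Hausdorff distance is $1/2$.

Two points are not settled here. For $W_2$, the upper and lower bounds in $L^1$ differ by the factor $\log^{2/5}(1/h)$. It appears because $r=2$ is exactly the endpoint reached by Dey's estimate, and we do not know whether it is needed. For $r>2$ and $p<5/4$, our unconditional bounds are $4/5\le\alpha(p,r)\le\min\{1/p,2r/(2r+1)\}$. Can the power saving of [9] be extended to the bands of levels and subsets of vertices in Proposition 3.4? Replacing the bound there by $C\mu(S)^{\beta}c^{1-\beta}$ with $\beta<1/3$ would, by the same proof, remove the logarithm and extend (14) beyond $r=2$.

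## Appendix

**Proof of Lemma 2.1.** This is the chain argument of [6], applied to several levels at once. For $p=(a_p,b_p)$, write $\ell_p(t)=a_pt+b_p$.

For each allowed level $k$, place $k+1$ tokens on the points of $Z$ with the smallest values of $\ell_p(t)$, and let $t$ increase from $-\infty$. This set of points changes exactly when $\ell_p(t)=\ell_q(t)$ for a pair $\{p,q\}$ of level $k$. One point, say $p$, then leaves, and $q$ enters, with $a_q<a_p$. Move the token from $p$ to $q$. In this way each token traces a continuous concave function $\gamma(t)=\ell_{p(t)}(t)$, and each segment of level $k$ is traveled by one token.

Suppose that two segments cross at a point $o$. Let them be traveled at times $t<t'$ by tokens with functions $\gamma$ and $\tilde\gamma$. Since $o$ is interior to the first segment, $\ell_o\ge\gamma$ with equality only at $t$. Likewise, $\ell_o\ge\tilde\gamma$ with equality only at $t'$. Thus $\gamma-\tilde\gamma$ is positive at $t$ and negative at $t'$. Let $t^*\in(t,t')$ be its first zero after $t$.

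Charge the crossing to the levels of the two tokens and the two points they occupy just before $t^*$, taken in order. There are at most $j^2n^2$ possible charges. The two points are distinct and their affine functions agree at $t^*$. So the charge determines $t^*$, and then the two tokens.

Suppose that two crossings, at $o_1$ and $o_2$, have the same charge. Each $\ell_{o_i}$ lies above $\max(\gamma,\tilde\gamma)$ and touches it on both sides of $t^*$. Near $t^*$ we therefore have both $\ell_{o_1}\le\ell_{o_2}$ and $\ell_{o_2}\le\ell_{o_1}$, so $o_1=o_2$. The contact times then coincide, and so do the segments. Each charge is thus used at most once. □

**Proof of Lemma 6.2.** Draw $n=\lceil\varepsilon^{-2}\rceil$ independent points from $\mu$, and let $Z\subset[-2,2]\times[0,4]$ be their image under $y\mapsto p_y$. We first show that $Z$ can be rounded to a polynomial grid with high probability.

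Let $\xi$ be a unit vector of the plane. Along a line parallel to $e$, the function $y\mapsto\langle\xi,p_y\rangle$ has the form $\xi_2s^2-2\xi_1s+\text{const}$, where $s=\langle y,e\rangle\in[-1,1]$. Either $|\xi_2|\ge1/2$, or its derivative has modulus at least $1/2$ throughout. In both cases, the set of $s$ for which it lies in a given interval of length $\tau\le1$ has measure at most $C\sqrt\tau$. By Fubini's theorem, $p_y$ lies in a given strip of width $\tau$ with probability at most $Cn^{A/2}\sqrt\tau$.

If a triangle has area at most $\tau^2$, then either its first two vertices are within $\tau$ of each other, or the third is within $2\tau$ of their line. Take $\tau=n^{-A-10}$. By a union bound, with probability at least $1-Cn^{-2}$ all triangles of $Z$ have area greater than $\tau^2$.

On this event, rounding $Z$ to a grid of mesh $\tau^2/C$ preserves the orientation of every triple, and hence every $e_k(Z)$. By (KS), each level contains at most $Cn^{1+\gamma/2}$ pairs.

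Condition on a sampled pair that belongs to $G_{L,\varepsilon}$. Its level is binomial, with mean within $\varepsilon n+2$ of $mn$ and variance at most $n/4$. By Chebyshev's inequality, the level is within $C\sqrt n$ of $mn$ with probability at least $3/4$. Taking expectations,
$$\frac34\binom n2\,\mu^{\otimes2}(G_{L,\varepsilon})\le C\sqrt n\cdot n^{1+\gamma/2}+C.$$
Hence $\int D_{L,\varepsilon}\,d\mu=\mu^{\otimes2}(G_{L,\varepsilon})\le Cn^{(\gamma-1)/2}\le C\varepsilon^{1-\gamma}$. □
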